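# The Privacy Limit of AltGDmin for Federated Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we prove that AltGDmin, the federated low rank matrix completion (LRMC) algorithm of Abbasi and Vaswani, cannot be run to arbitrary accuracy and remain private. On random Gaussian instances, the center recovers almost every column of the unknown matrix, up to scale and order. It follows the algorithm faithfully, uses only the summed gradients, and does not know which entries are observed. For $n\times n$ matrices of logarithmic rank, with polylogarithmically many samples per column, polylogarithmically many iterations suffice. The attack simply looks for three nearly parallel rows in a gradient. We also obtain two corollaries in the sparse sampling range that we study. (a) At the analyzed step size, reaching accuracy $\epsilon$ privately requires order $n\log^2(1/\epsilon)/\log\log(1/\epsilon)$ samples or more. (b) At twice that step size, columns leak within $O(r\log n)$ iterations, where $r$ is the rank.

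## I. Introduction

In this work, we study how far the guarantees of Alternating Gradient Descent and Minimization (AltGDmin) can be pushed. Abbasi and Vaswani [1] present it as an LRMC solution that reaches any accuracy $\epsilon$ in order $\log(1/\epsilon)$ iterations and is private. Their privacy requirement is that the center can recover no column of the matrix. A weaker version, also used in [2], asks only that it cannot reconstruct the matrix.

The claim is plausible. The right factor never leaves the nodes, and each row of the gradient adds up many users' vectors, with unknown weights, over a fresh secret subset. We show that convergence itself undoes this mixing.

### A. Problem Setup and Notation

The unknown matrix is $X^*=U^*B^*\in\mathbb R^{n\times n}$, of rank $r$. Each algorithm step uses its own sample set, or *mask*, which contains each entry independently with probability (w.p.) $p$. The masks are mutually independent, as in the analysis of [1]. We write $m:=np$.

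*1) Notation:* For a matrix $D$, $d_k$ is column $k$, $d^j$ is row $j$ written as a column vector, and $D_{\mathcal I}$ is $D$ with the rows outside $\mathcal I$ set to zero. Let $P:=I-U^*U^{*\top}$ and $\mathrm{SD}_F(U,U^*):=\|PU\|_F$. For nonzero vectors, $\mathrm{SD}(x,y)$ is the sine of the angle between them, which is a metric on lines. The letters $c,C$ denote positive absolute constants that do not depend on the constant $C_0$ below.

*2) Assumption:*

**Assumption 1.1.** For a sufficiently large absolute constant $C_0$,
$$r\ge C_0\log n,\qquad C_0r^4\le m\le n^{1/4000}.$$
The matrix $U^*$ has orthonormal columns, and $r/(2n)\le\|u^{*j}\|^2\le 2r/n$ for all $j$. The entries of $B^*$ are i.i.d. standard Gaussian.

An orthonormalized Gaussian $U^*$ satisfies the row condition with high probability, so this is the matrix model simulated in [1]. It has incoherence $\mu=2$ and condition number close to one. The value of $m$ meets the sampling requirement of [1].

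*3) Federation:* The columns may be divided among any number of nodes. Our center is *passive*: it never deviates from the algorithm. It uses only its own iterates and the sum of the nodes' gradients. Hence secure aggregation [3] does not affect our results.

### B. Related Work

| Attack | Center | Observes | Also needs |
|---|---|---|---|
| Chai et al. [4] | passive | one user's gradient | two consecutive iterations |
| Lam et al. [5] | passive | summed updates | participation counts |
| Dimitrov et al. [6] | passive | batch gradient | ReLU sparsity, batch below layer width |
| [7], [8], [9] | active | summed or batch gradient | control of the model sent out |
| Theorem 2.1 | passive | summed gradient | enough iterations |

*Table I. Attacks on federated gradients. Only the first and last concern matrix factorization.*

The closest work is [4]. It observes that every row of a single user's gradient is a multiple of that user's latent vector, and recovers the user's ratings from this. In our setting each row mixes about $m\gg r$ users in only $r$ coordinates. Active attacks undo such mixing by choosing a model that isolates one record or user [7], [8], [9]. We prove that AltGDmin reaches an isolating model by itself.

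Multiplicative noise is a classical source of heavy tails [10], and this has been studied for stochastic gradient descent [11], [12]. Faster growth of higher moments is the standard sign of intermittency [13]. Our argument builds on these ideas.

Recent work such as [14] improves the sample complexity of nonconvex LRMC, and differentially private LRMC is possible with added noise [15]. We know of no earlier proof or disproof of the privacy of AltGDmin.

### C. Contributions and Novelty

Theorem 2.1 gives a polynomial-time attack that makes no false outputs and recovers all but a vanishing fraction of the columns. Sec. VI converts it into limits on the accuracy, sample size and step size of any private run.

*1) Proof Novelty:* Convergence proofs bound the size of the error. We need its shape. We show that, again and again, a small set of rows carries errors far above the rest, although every iterate stays incoherent.

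### D. Organization

Sec. II states the attack and its guarantee, and Sec. III discusses them. Sec. IV derives the theorem from seven lemmas, which are proved in Sec. V. Sec. VI gives the corollaries, and Sec. VII concludes.

## II. The Reconstruction Attack and Its Guarantee

### A. AltGDmin and the Attack

*1) Initialization:* AltGDmin [1, Algorithm 1] takes the top $r$ left singular vectors of $X^*$ restricted to the first mask. It clips their rows to norm $2\sqrt{r/n}$ and orthonormalizes the result to get $U^{(0)}$.

*2) Iterations:* Let $U=U^{(t-1)}$. Iteration $t$ uses a least squares (LS) mask and a gradient mask. The diagonal 0-1 matrix $S_k$ selects the LS samples of column $k$, and $\xi_{jk}$ is the indicator of the gradient mask. With $F_k:=U^\top S_kU$, the iteration computes
$$b_k=F_k^{-1}U^\top S_kx_k^*,\qquad E=UB-X^*,\qquad g^j=\sum_k\xi_{jk}e_{jk}b_k,\qquad U-\eta G\overset{\rm QR}=U^+R,\tag{1}$$
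and sets $U^{(t)}=U^+$. We allow any step size $\eta=h/(p\|X^*\|^2)$ with $h\in[1/2,1]$. The theorem of [1] uses $h=1/2$, and its experiments use an estimate of $h=1$.

*3) Attack:*

> **Algorithm 1** (parameter $\rho$). At each iteration $t>t_0:=\lceil26\log(1/\rho)\rceil$, find all triples of nonzero rows of $G$ whose pairwise SD is at most $\rho^2$. For each triple, output $U^{(t-1)}g$, where $g$ is any one of the three rows.

We say that column $k$ is *recovered* once some output $x$ satisfies $\mathrm{SD}(x,x_k^*)\le\rho$.

### B. Attack Guarantee

**Theorem 2.1.** *Let Assumption 1.1 hold, and let $n^{-1/2000}\le\rho\le m^{-2}$. Set*
$$L:=r+2+m(1-h)^2/h^2,\qquad T_1:=CL\log(1/\rho),\qquad T_2:=\rho^{-62}.$$
*Then, w.p. at least $1-\rho$, the following hold during the first $T_2$ iterations.*

1. *$\mathrm{SD}_F(U^{(t)},U^*)\le0.6^t$. If $h=1/2$, then also $\mathrm{SD}_F(U^{(t)},U^*)\ge0.4^t/\sqrt m$.*
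2. *Every output of Algorithm 1 is within SD $\rho$ of a column of $X^*$.*
3. *At least $\rho^{61}n$ columns are recovered by iteration $T_1$.*
4. *At least $(1-\rho)n$ columns are recovered by iteration $T_2$.*

For example, take $r=\lceil C_0\log n\rceil$, $m=C_0r^4$ and $\rho=m^{-2}$. After $\mathrm{polylog}(n)$ iterations, the center holds a $1-o(1)$ fraction of the columns, each with angular error $o(1)$.

## III. Discussion and Proof Main Ideas

### A. Discussion

The outputs carry no column labels or signs. No attack with this view can supply them, because permuting or negating columns leaves the distribution of the view unchanged. All column norms are within one percent of $\sqrt r$, so little is lost by recovering only directions. In contrast, a guess based on $U^*$ alone is nearly orthogonal to every column with high probability.

The theorem concerns the noise-free, exact-arithmetic, sample-splitting algorithm of the main guarantee in [1]. It refutes the privacy claim for that algorithm and is consistent with the convergence claim. The result is asymptotic and its exponents are large. We do not claim a practical attack at the sizes simulated in [1], nor a lower bound for all protocols. Sampling rates outside Assumption 1.1, including $r^2\log n\lesssim m\lesssim r^4$, are not covered.

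### B. Proof Outline of Theorem 2.1

1. *The error localizes.* A gradient step multiplies each row's error by an independent random matrix. The normalized fourth moment of the row errors therefore grows by a factor $1+c/L$ per iteration, until many rows are outliers.

2. *Outliers isolate columns.* If the LS mask of column $k$ contains an outlier row, then the residual $e_k$ becomes unusually large in many other rows. In such a row, the term $e_{jk}b_k$ dominates $g^j$ whenever it is sampled.

3. *Mixtures do not align.* A gradient row with two significant terms lies near a given line w.p. only $O(p^2)$. Hence three such rows are almost never parallel.

The leak must recur many times, possibly after a few rows have come to dominate the Frobenius error. So we measure the error by a robust scale, an S-estimator in the sense of [16].

## IV. Proving Theorem 2.1

### A. Definitions and Expressions

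Let
$$K:=\rho^{-12},\qquad\theta:=r/\sqrt m,\qquad\alpha:=r\theta,\qquad\tau:=h^2/m,\qquad\lambda:=\tau L=(1-h)^2+\tau(r+2).$$
Our assumptions give
$$\alpha\le C_0^{-1/2},\quad K\ge m^{24},\quad mK\le n^{1/160},\quad L\le2m,\quad \tfrac1m\le\lambda\le\tfrac13,\quad \alpha/L\ge m^{-3/2}.\tag{2}$$

*Iterates.* Let $\Delta:=PU$, $\delta:=\|\Delta\|_F$ and $\omega:=\sqrt n\max_j\|\Delta^j\|$, so that $\omega/\sqrt n\le\delta\le\omega$. Call $U$ *good* if $\delta\le2\theta$ and $\omega\le4\sqrt r$. Call it *late* if $\omega\le1/K$. Late iterates are good. Let $Q$ be the orthogonal polar factor of $U^\top U^*$, so that $\|U^\top U^*-Q\|\le\delta^2$.

*Masks.* Column $k$ is *regular* if $S_k$ selects at most $2m$ rows and $\|V^\top(S_k/p-I)V\|\le\theta$ for $V=[U,U^*]$. The LS mask is regular if every column is regular and every row is selected at most $2m$ times. The iteration is regular if, in addition, the gradient mask has at most $2m$ entries in each row and column.

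*Residuals.* For any invertible $H$, put $D:=U-U^*H$ and $\beta_k:=H^{-1}b_k^*$. Then $x_k^*=(U-D)\beta_k$, so (1) gives
$$b_k=\beta_k-a_k,\qquad a_k:=F_k^{-1}U^\top S_kD\beta_k,\qquad e_k=D\beta_k-Ua_k=Db_k-U^*Ha_k.\tag{3}$$
Since $a_k=(S_kU)^\dagger S_kD\beta_k$, a regular column satisfies
$$\|a_k\|^2\le(2/p)\|S_kD\beta_k\|^2.\tag{4}$$

*Robust scale.* For $s>0$, define
$$\Phi(s):=\min_H\sum_j\min\big(\|u^j-H^\top u^{*j}\|^2/s^2,\ K^2\big).$$
This is a minimum of finitely many LS problems, one for each set of capped rows. So it is attained, continuous and nonincreasing, and it tends to zero as $s\to\infty$.

Call $U$ *nondegenerate* if $\Phi$ exceeds $n$ somewhere. In that case, let $s$ be the smallest solution of $\Phi(s)=n$. Choose a minimizer $H$ by a fixed rule, and put $D=U-U^*H$. The *outliers* are $\mathcal J:=\{j:\|d^j\|>Ks\}$. Let $\mathcal I$ be the complement and $\bar D:=D_{\mathcal I}$. The definition of $s$ and the optimality of $H$ give
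$$\|\bar D\|_F^2/s^2+K^2|\mathcal J|=n,\qquad U^{*\top}\bar D=0.\tag{5}$$
A nondegenerate $U$ is *localized* if $|\mathcal J|\ge n/K^5$. If it is not localized, then (5) and Cauchy–Schwarz give
$$n/2\le\Psi(U):=\sum_{j\in\mathcal I}\|d^j\|^4/s^4\le K^2n.\tag{6}$$

A late nondegenerate $U$ satisfies
$$\sqrt n\,s\le1/K,\qquad\|H^{-1}-Q\|\le C/K,\qquad r/(3n)\le\|u^j\|^2\le3r/n.\tag{7}$$
For the first bound, the choice $H_0:=U^{*\top}U$ shows that $\Phi(\delta/\sqrt n)\le n$. For the second, deleting at most $n/(4r)$ rows of $U^*$ leaves its Gram matrix at least $I/2$. So $U^*_{\mathcal I}(H-H_0)=\Delta_{\mathcal I}-\bar D$ implies $\|H-H_0\|\le3/K$. The third follows from $U=U^*H_0+\Delta$.

*Blocks.* Fix $\lfloor n/(r+1)\rfloor$ disjoint blocks of $r+1$ rows. For block $i$, fix a unit vector $v_i$ supported on it with $U^{*\top}v_i=0$. The block is *alive* if $U^\top v_i\ne0$. For every $H$, this block contains a row of $U-U^*H$ with norm at least $\|U^\top v_i\|/\sqrt{r+1}$. Hence an iterate with more than $n/K^2$ live blocks is nondegenerate.

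*Two tools.* We use the matrix Bernstein inequality [17] in the following form. Let $Z_i$ be independent zero-mean matrices with dimensions at most $n^2$ and norms at most $M$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\sigma^2$. Then, w.p. at least $1-n^{-20}$,
$$\Big\|\sum_iZ_i\Big\|\le C(\sigma\sqrt{\log n}+M\log n).$$
By vectorizing, the same holds for Frobenius norms with $\sigma^2=\sum\mathbb E\|Z_i\|_F^2$.

The second tool is a *deletion bound*. Let $\Omega$ be an i.i.d. Bernoulli($p$) subset of a finite set. Assign to each subset a list of at most $M$ tuples, each with $i$ distinct elements. Then
$$\Pr\big(\Omega\text{ contains a tuple }\pi\text{ that is on the list of }\Omega\setminus\pi\big)\le M(2p)^i.\tag{8}$$
Indeed, the probability of an outcome $\Omega$ is $(p/(1-p))^i$ times that of $\Omega\setminus\pi$, and each smaller set is charged at most $M$ times.

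### B. Lemmas for Proving Theorem 2.1

**Lemma 4.1 (The matrix).** *W.p. at least $1-n^{-5}$, $B^*$ has the following properties.*

1. *$\|b_k^*\|^2\in[0.99r,1.01r]$ for all $k$, $|\cos(b_k^*,b_l^*)|\le1/200$ for all $k\ne l$, and $\|B^*B^{*\top}/n-I\|\le n^{-1/3}$.*
2. *For every unit $x$, at most $4\rho^3n$ columns satisfy $|\langle x,b_k^*\rangle|\le2\rho^3$.*
3. *For every unit $x$, the vector $y:=x-\frac hm\sum_k\xi_k\langle x,b_k^*\rangle b_k^*$, with i.i.d. Bernoulli($p$) $\xi_k$, satisfies*
$$\mathbb E_\xi\|y\|^2\le\lambda+m^{-3},\qquad\mathbb E_\xi\|y\|^4\ge\lambda^2(1+c_1/L),\qquad\mathbb E_\xi\|y-(1-h)x\|^6\le C(\tau r)^3,$$
*where $c_1>0$ is an absolute constant.*

From now on, fix such a $B^*$. Then $\eta=(h/m)(1+O(n^{-1/3}))$. In Lemmas 4.3–4.7, $U$ is given, and probabilities refer to the two fresh masks.

**Lemma 4.2 (Initialization).** *W.p. at least $1-n^{-1/4}$, $U^{(0)}$ is good, has $\delta\ge1/\sqrt m$, and has at least $n/m^2$ live blocks.*

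**Lemma 4.3 (Convergence).** *Let $U$ be good.*

1. *Each column is regular w.p. at least $1-2n^{-20}$. A regular column satisfies*
$$\|b_k-Qb_k^*\|\le C\sqrt r\min(\theta,\omega),\qquad\|Ub_k-x_k^*\|\le4\omega\|x_k^*\|.$$
*In particular, regular columns have $r/2\le\|b_k\|^2\le2r$ and pairwise $|\cos(b_k,b_l)|\le1/100$.*
2. *W.p. at least $1-n^{-10}$, the iteration is regular, $\eta\|G\|\le C\sqrt r\,\delta$, $\delta^+\le0.6\delta$ and $\omega^+\le0.6\omega$. If $h=1/2$, then also $\delta^+\ge0.4\delta$.*

**Lemma 4.4 (Blocks stay alive).** *Given a good $U$ and a regular LS mask, the expected number of live blocks that die is at most $2m$.*

**Lemma 4.5 (Localization).** *Let $U$ be late, nondegenerate and not localized. W.p. at least $1-n^{-1/5}$, the following holds: if $U^+$ is also nondegenerate and not localized, then $\Psi(U^+)\ge(1+c/L)\Psi(U)$.*

**Lemma 4.6 (Exposure).** *Let $U$ be late and localized. Then $U$ determines a set of at least $(1-8\rho^3)n$ eligible columns. For these columns there are independent events $\mathcal L_k$ with*
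$$\Pr(\mathcal L_k)\ge K^{-5},\qquad\Pr(\text{this iteration recovers column }k\mid\mathcal L_k)\ge1-\rho^3.$$

**Lemma 4.7 (No false outputs).** *If $U$ is late, then w.p. at least $1-n^{-1/2}$, every output of this iteration is within SD $\rho$ of a column of $X^*$.*

### C. Proof of Theorem 2.1

Let $\mathcal G$ be the event that all of the following hold:

- the conclusions of Lemmas 4.1 and 4.2;
- the conclusions of Lemmas 4.3(2), 4.5 and 4.7, in each of the first $T_2$ iterations in which their hypotheses hold;
- fewer than $n/(2m^2)$ blocks die during these iterations.

We have $T_2\le n^{0.031}$. A union bound, together with Lemma 4.4 and Markov's inequality, gives $\Pr(\mathcal G^c)\le n^{-1/10}\le\rho^2$.

On $\mathcal G$, every iterate is good and nondegenerate, and part 1 holds. Since $4\sqrt r\cdot0.6^{t_0}\le\rho^{12}$, the iterates from $U^{(t_0)}$ on are late. This gives part 2.

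Call iteration $t$ *exposing* if $t_0<t\le T_2$ and $U^{(t-1)}$ is late and localized. This is determined before the masks of iteration $t$ are drawn. By (6), $\Psi$ cannot grow by a factor larger than $2K^2$. So, by Lemma 4.5, on $\mathcal G$ every window of $W:=\lceil CL\log(1/\rho)\rceil$ iterations in $(t_0,T_2]$ contains an exposing one.

*Part 3.* Apply Lemma 4.6 at the first exposing iteration. Let $\nu:=\sum_k\Pr(\mathcal L_k)\ge n/(2K^5)$. By the Chernoff bound, at least $\nu/2$ of the events occur, except w.p. $e^{-\nu/8}$. By Markov's inequality, at most $\nu/4$ of them occur without recovery, except w.p. $4\rho^3$. Hence at least $\nu/4\ge\rho^{61}n$ columns are recovered by iteration $t_0+W\le T_1$.

*Part 4.* Let $N_0=n$. Let $N_i$ be the number of unrecovered columns after the $i$-th exposing iteration, and put $N_i=0$ if there is no such iteration. With $\pi_0:=1/(2K^5)$, Lemma 4.6 gives
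$$\mathbb EN_i\le(1-\pi_0)\,\mathbb EN_{i-1}+8\pi_0\rho^3n.$$
For $i=\lceil\rho^{-61}\rceil$, this yields $\mathbb EN_i\le9\rho^3n$, and so $\Pr(N_i>\rho n)\le9\rho^2$. Since $L\le2\rho^{-1/2}$, we have $t_0+iW\le T_2$. Thus the $i$-th exposing iteration exists on $\mathcal G$.

The failure probabilities sum to less than $\rho$. ∎

## V. Proofs of the Lemmas

### A. Proof of Lemma 4.1

Part 1 is standard Gaussian concentration, using $r\ge C_0\log n$.

For part 2, take a $1/n$-net of the unit sphere with at most $(3n)^r$ points. At a net point $x$, $\Pr(|\langle x,b_k^*\rangle|\le3\rho^3)\le2.4\rho^3$. So more than $4\rho^3n$ columns satisfy this w.p. at most $e^{-c\rho^3n}$. A union bound and part 1 finish the argument.

For part 3, first average over both $\xi$ and $B^*$. Let $S:=\sum_k\xi_k\langle x,b_k^*\rangle^2$ and $\zeta:=(S-m)/\sqrt m$. Then $\zeta$ has mean zero and variance $3-p$. By Rosenthal's inequality, its moments of each fixed order are bounded. In distribution,
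$$y=(1-h-\sqrt\tau\,\zeta)x+\sqrt{\tau S/m}\;g,$$
where $g$ is standard Gaussian on $x^\perp$ and independent of $S$. This gives the sixth-moment bound. It also shows that $Z:=\|y\|^2$ has mean $\lambda-p\tau$.

Conditional expectation cannot increase the standard deviation. Conditioning on $g$ gives $\mathrm{sd}(Z)\ge\tau\sqrt{2(r-1)}$. Also,
$$\mathbb E[Z\mid\zeta]=\text{const}-2(1-h)\sqrt\tau\,\zeta+\tau\zeta^2+\tau(r-1)\zeta/\sqrt m,$$
so $\mathrm{sd}(Z)\ge2(1-h)\sqrt\tau-C\tau$. Together these imply $\mathrm{Var}(Z)\ge2c_1\lambda\tau=2c_1\lambda^2/L$.

It remains to pass to a fixed $B^*$. Let $f$ be any of the three powers in part 3. Condition on $\|b_k^*\|^2\le2r$ for all $k$. This keeps the columns independent, and by Cauchy–Schwarz it changes $\mathbb Ef$ by at most $n^{-1}$.

The linear map $x\mapsto y$ now has norm at most $1+2r\sum_k\xi_k/m$. Hence $\mathbb E_\xi f$ is $Cr^6$-Lipschitz in $x$. Changing one $b_k^*$ alters it by at most $Cpr^6$, because that column matters only when $\xi_k=1$. By McDiarmid's inequality, $\mathbb E_\xi f$ deviates from its mean by more than $n^{-1/4}$ w.p. at most $2\exp(-c\sqrt n/(m^2r^{12}))$.

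A union bound over the net gives a uniform error of at most $2n^{-1/4}\le m^{-3}$. This is small enough for all three claims. ∎

### B. Proof of Lemma 4.2

Let $Y$ be $X^*$ restricted to the first mask, and let $N:=Y/p-X^*$. The entries of $X^*$ are at most $2r/\sqrt n$ in magnitude, and its rows and columns have squared norms at most $3r$. Bernstein's inequality gives $\|N\|\le\theta\sqrt n$.

Put $Z:=NB^{*\dagger}$ and $A:=(Y/p)B^{*\dagger}=U^*+Z$. The rows of $Z$ are independent and have mean zero. By Lemma 4.1(1) and Rosenthal's inequality,
$$\mathbb E\|z^j\|^2=(1\pm0.02)\,r\|u^{*j}\|^2/m,\qquad\mathbb E\|z^j\|^4\le n^{-2}.$$
In particular, $\mathbb E\|U^{*\top}Z\|_F^2\le1/n$. The Bernstein, Chebyshev and Markov inequalities show that, w.p. at least $1-n^{-1/2}$,
$$\max_j\|z^j\|\le n^{-1/2},\qquad\|Z\|_F^2\le1.1\theta^2,\qquad\sum_i\|Z^\top v_i\|^2\ge0.4\,r/m,\qquad\|U^{*\top}Z\|_F\le1/m.$$

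Let $\hat U,\hat V$ hold the top $r$ left and right singular vectors of $Y$. By Weyl's inequality and Wedin's theorem,
$$\|(I-\hat U\hat U^\top)A\|\le\sigma_{r+1}(Y/p)\,\|(I-\hat V\hat V^\top)B^{*\dagger}\|\le C\theta^2.$$
Also $\|A^\top A-I\|\le C\theta^2$. So the polar factor $O$ of $\hat U^\top A$ satisfies
$$\|\hat UO-A\|_F\le C\sqrt r\,\theta^2\le0.01\sqrt{r/m}.$$

As in [1], we use the fact that clipping is a projection onto a convex set and hence non-expansive. Clipping fixes $A$ and commutes with right multiplication by $O$. Thus the clipped version $A'$ of $\hat UO$ satisfies $\|A'-A\|_F\le0.01\sqrt{r/m}$.

It follows that $U^{(0)}$ equals $A'$ times a matrix with singular values in $[0.98,1.02]$. Hence $U^{(0)}$ is good, and
$$\delta^2\ge\sum_i\|U^{(0)\top}v_i\|^2\ge r/(3m).$$
Each term of this sum is at most $5r^2/n$. So at least $n/(15rm)\ge n/m^2$ blocks are alive. ∎

### C. Proof of Lemma 4.3

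A good $U$ has $\|u^j\|\le6\sqrt{r/n}$. The regularity claims therefore follow from the Bernstein and Chernoff inequalities. For a regular column, the formula $b_k=F_k^{-1}U^\top S_kU^*b_k^*$ gives $\|b_k-Qb_k^*\|\le C\theta\sqrt r$.

Now use (3) with $H=U^{*\top}U$, so that $D=\Delta$ and $\|H^{-1}-Q\|\le2\delta^2$. By (4), $\|a_k\|\le2\omega\|\beta_k\|$. This proves the rest of part 1.

For part 2, condition on a regular LS mask. By (4), $\sum_k\|a_k\|^2\le Crn\delta^2$. Hence
$$\|E\|_F^2\le Crn\delta^2,\qquad\max_{j,k}|e_{jk}|\le Cr\omega/\sqrt n\le Cr\delta.$$

Let $N:=G-pEB^\top$, whose rows are $\sum_k(\xi_{jk}-p)e_{jk}b_k$. Apply Bernstein's inequality to $N$ in Frobenius norm, with $\sigma^2\le Cmr^2\delta^2$. Apply it also to each row of $PN$, with $\sigma^2\le Cmr^3\omega^2/n$; here we use $\sum_iP_{ji}^2\le1$. We obtain
$$\eta\|N\|_F\le C\alpha\delta,\qquad\eta\sqrt n\max_j\|(PN)^j\|\le C\alpha\omega.$$
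In particular, $\eta\|G\|\le C\sqrt r\,\delta\le0.01$, so the singular values of $R$ lie in $[0.99,1.01]$.

Since $PE=\Delta B$,
$$\Delta^+=\big(\Delta(I-\eta pBB^\top)-\eta PN\big)R^{-1}.$$
Part 1 gives $\|B-QB^*\|\le C\theta\sqrt{rn}$. So the eigenvalues of $\eta pBB^\top$ are within $0.01$ of $h$, and the bounds on $\delta^+$ and $\omega^+$ follow. ∎

### D. Proof of Lemma 4.4

A live block with vector $v$ dies exactly when
$$U^\top v=\eta\sum_{j,k}\xi_{jk}\,v(j)\,e_{jk}b_k.$$
The left side is nonzero, so some sampled pair $(j,k)$ contributes a nonzero term. After deleting that pair, the two sides differ by a nonzero multiple of $b_k$.

No two of the $b_k$ are parallel. So the remaining sample determines $k$ and leaves at most $r+1$ choices for $j$. By (8), the block dies w.p. at most $2(r+1)p$. Summing over the blocks gives $2m$. ∎

### E. Proof of Lemma 4.5

We use (3) with the minimizer $H$ from the definition of the robust scale.

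*1) The LS errors caused by non-outliers are small.* Define $\bar a_k:=F_k^{-1}U^\top S_k\bar D\beta_k$ and $X_k:=\|U^\top S_k\bar D\beta_k\|^2$. By (5) and (7), $U^\top\bar D=\bar D^\top\bar D$ and $\|\bar D\|\le1/K$. Splitting into mean and variance gives
$$\mathbb EX_k\le\big(p^2K^{-2}+3pr/n\big)\|\bar D\beta_k\|^2,\qquad\text{so}\qquad\sum_k\mathbb EX_k\le Cmrs^2.$$
The $X_k$ are independent, and $\sqrt{X_k}\le3rKs\,\mathrm{tr}(S_k)/\sqrt n$. Their sum thus has variance at most $(m^2Ks)^4/n$. By Chebyshev's inequality, regularity and (4), w.p. at least $1-n^{-1/2}$,
$$\sum_k\|\bar a_k\|^2\le Crn^2s^2/m,\qquad\max_k\|\bar a_k\|\le3\sqrt{rn}\,Ks.\tag{9}$$
Condition on a regular LS mask that satisfies (9).

*2) The fourth moment outgrows the second.* For every row $j$, let $z_j:=y_j+w_j$, where
$$y_j:=\bar d^j-\frac hm\sum_k\xi_{jk}\langle\bar d^j,Qb_k^*\rangle Qb_k^*,\qquad w_j:=\eta\sum_k(\xi_{jk}-p)\langle u^{*j},H\bar a_k\rangle b_k.$$
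The $z_j$ are independent. We have $\mathbb Ew_j=0$, and (9) gives
$$\mathbb E\|w_j\|^2\le Cr^3s^2/m^2\le C\alpha^2\tau s^2/r.$$

Fix $j$, and write $x=\bar d^j$ and $x_0=(1-h)x$. Lemma 4.1(3) applies to $y_j$ after rotating and scaling. Since $(1-h)^2\le\lambda$ and $\tau r\le\lambda$, its sixth-moment bound gives
$$\mathbb E\|y_j-x_0\|^2\le C\tau r\|x\|^2,\qquad\mathbb E\big\|\,\|y_j\|^2y_j-\|x_0\|^2x_0\big\|^2\le C\lambda^2\tau r\|x\|^6.$$
We now use $\mathbb Ew_j=0$, Cauchy–Schwarz and the convexity of $\|\cdot\|^4$:
$$\begin{aligned}
\mathbb E\|z_j\|^2&=\mathbb E\|y_j\|^2+2\mathbb E\langle y_j-x_0,w_j\rangle+\mathbb E\|w_j\|^2\\
&\le(\lambda+m^{-3})\|x\|^2+C\alpha\tau(\|x\|s+s^2),\\[4pt]
\mathbb E\|z_j\|^4&\ge\mathbb E\|y_j\|^4+4\mathbb E\big\langle\|y_j\|^2y_j-\|x_0\|^2x_0,\,w_j\big\rangle\\
&\ge\lambda^2(1+c_1/L)\|x\|^4-C\alpha\lambda\tau\|x\|^3s.
\end{aligned}$$
Sum over $j$, using $\sum_j\|\bar d^j\|^2\le ns^2$ and $\sum_j\|\bar d^j\|^3\le(\Psi+n)s^3\le3\Psi s^3$.

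By (9), $\|z_j\|\le Cr^{3/2}Ks(1+\sum_k\xi_{jk}/m)$. So $\mathbb E\|z_j\|^8\le(mKs)^8$, and $\|z_j\|\le mKs$ in a regular iteration. By Chebyshev's inequality, each of $\sum_j\|z_j\|^2/s^2$ and $\sum_j\|z_j\|^4/s^4$ is within $n^{2/3}$ of its mean, except w.p. $n^{-1/4}$. Thus
$$\sum_j\|z_j\|^2\le\lambda\Big(1+\frac{C\alpha}L\Big)ns^2,\qquad\sum_j\|z_j\|^4\ge\lambda^2\Big(1+\frac{c_1-C\alpha}L\Big)\Psi s^4.\tag{10}$$

Let $Z$ have rows $z_j$. Its mean is $\bar D$ times an $r\times r$ matrix, so $\mathbb EU^{*\top}Z=0$ by (5). Independence of the rows gives $\mathbb E\|U^{*\top}Z\|_F^2\le2rs^2$. Hence, except w.p. $n^{-1/4}$,
$$\|U^{*\top}Z\|_F\le n^{1/4}s.\tag{11}$$

*3) Transfer to $U^+$.* Assume (10), (11) and the event of Lemma 4.3(2). Then $\|R\|$ and $\|R^{-1}\|$ are at most $1+m^{-4}$.

Call $j\in\mathcal I$ *clean* if no column $k$ with $\xi_{jk}=1$ has an LS sample in $\mathcal J$. For the columns sampled in a clean row, $a_k=\bar a_k$. So (1) and (3) give
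$$u^j-\eta g^j=\tilde H^\top u^{*j}+z_j+f_j,\qquad\tilde H:=H\Big(I+\eta p\sum_k\bar a_kb_k^\top\Big),\tag{12}$$
where
$$f_j:=\sum_k\xi_{jk}\Big(\frac hmQb_k^*b_k^{*\top}Q^\top-\eta b_kb_k^\top\Big)\bar d^j.$$
By Lemma 4.3(1), $\|f_j\|\le Cr(K^{-1}+n^{-1/3})\|\bar d^j\|\le m^{-4}\|\bar d^j\|$.

Let $s^+,H^+,D^+,\mathcal I^+$ be the quantities for $U^+$, and let $\mathcal C$ be the set of clean rows in $\mathcal I^+$. Neither iterate is localized, so regularity leaves at most $5m^2n/K^5$ rows outside $\mathcal C$.

Use $\tilde HR^{-1}$ as a candidate in the definition of $\Phi$ for $U^+$, and charge $K^2$ for each row outside $\mathcal C$. By (2), (10) and (12),
$$(s^+)^2\le\lambda(1+C\alpha/L)s^2.\tag{13}$$

Next we show that the true minimizer is close to this candidate. Put $M:=\tilde H-H^+R$. For $j\in\mathcal C$, (12) reads
$$R^\top d^{+j}=z_j+f_j+M^\top u^{*j}.\tag{14}$$
Transpose (14), multiply on the left by $u^{*j}$, and sum over $\mathcal C$. Each resulting sum that does not involve $M$ has Frobenius norm at most $Cm^{-4}\sqrt n\,s$, for the following reasons.

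- The sum for $D^+$ vanishes over $\mathcal I^+$, by (5).
- The sum for $Z$ over all rows is bounded by (11).
- In both cases, the omitted rows have total Frobenius norm at most $\sqrt{5m^2n/K^5}\,mKs\le m^{-4}\sqrt n\,s$.
- The $f_j$ have total Frobenius norm at most $m^{-4}\sqrt n\,s$.

Since $U_{\mathcal C}^{*\top}U^*_{\mathcal C}\succeq I/2$, we get $\|M\|_F\le Cm^{-4}\sqrt n\,s$. Therefore $\|M^\top u^{*j}\|\le m^{-3}s$ for all $j$.

The rows outside $\mathcal C$ contribute at most $5m^6ns^4/K$ to $\sum_j\|z_j\|^4$. Apply the triangle inequality in $\ell_4$ to (14). By (2) and (6), all corrections to (10) have relative size $O(m^{-5/2})$, which is below $\alpha/L$. Hence
$$\sum_{j\in\mathcal C}\|d^{+j}\|^4\ge\lambda^2\Big(1+\frac{c_1-C\alpha}L\Big)\Psi s^4.$$
Divide by $(s^+)^4$ and use (13). For $C_0$ large enough, $\Psi(U^+)\ge(1+c_1/(2L))\Psi(U)$. ∎

### F. Proof of Lemma 4.6

Again use (3) with the robust minimizer $H$. Call $k$ *eligible* if $|\langle d^j,\beta_k\rangle|\ge\rho^3\|d^j\|$ for at least half of the rows $j\in\mathcal J$. By (7) and Lemma 4.1(2), each $j$ fails this inequality for at most $4\rho^3n$ columns. So at most $8\rho^3n$ columns are ineligible.

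*1) An outlier disturbs the LS step.* Fix an eligible $k$, and fix a set $\mathcal J_k$ of $\lceil n/(2K^5)\rceil$ outliers that satisfy the inequality. In the sum
$$U^\top S_kD\beta_k=\sum_j(S_k)_{jj}\langle d^j,\beta_k\rangle u^j,$$
each sampled row of $\mathcal J_k$ contributes a term of norm at least $A:=\rho^3Ks/\sqrt n$.

Condition on the samples outside $\mathcal J_k$. If their sum has norm at least $A/2$, then so does the total when no row of $\mathcal J_k$ is sampled. Otherwise, the total has norm at least $A/2$ when exactly one row of $\mathcal J_k$ is sampled. Since $p|\mathcal J_k|\le1/2$, each of these two events has probability at least $p|\mathcal J_k|/2\ge m/(4K^5)$. If the total is this large and the column is regular, then
$$\|a_k\|\ge A/(4p)=\rho^3K\sqrt n\,s/(4m).\tag{15}$$

*2) The disturbance reaches three gradient rows.* The numbers $\langle u^j,a_k\rangle^2$ sum to $\|a_k\|^2$, and each is at most $3r\|a_k\|^2/n$. So at least $n/(6r)$ of them are at least $\|a_k\|^2/(2n)$. Since $\Phi(s)=n$, at most $n/m^2$ rows have $\|d^j\|>ms$. Removing these leaves at least $n/(7r)$ rows.

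Let $\mathcal L_k$ be the event that column $k$ is regular, (15) holds, and $\xi_{jk}=1$ for at least three of the remaining rows. It depends only on the two masks of column $k$, so these events are independent. Since $m/r$ is large, $\Pr(\mathcal L_k)\ge K^{-5}$. In each of the three rows,
$$\|e_{jk}b_k\|\ge\frac{\rho^{-9}s}{4\sqrt2\,m}-\sqrt{2r}\,ms\ge3\rho^{-8}s.$$

*3) The other terms are small.* Condition on masks of column $k$ for which $\mathcal L_k$ holds, and fix one of the three rows, $j$. Except w.p. $2m^2/K^2$, every $l\ne k$ with $\xi_{jl}=1$ is regular and has no LS sample in $\mathcal J$. Here we used $|\mathcal J|\le n/K^2$.

For such a column, (4) bounds $\|a_l\|^2$ by $(2/p)\|S_l\bar D\beta_l\|^2$, whose mean is at most $4rns^2$. By (3) and $\|d^j\|\le ms$, the sum of $\xi_{jl}\|e_{jl}b_l\|$ over such columns has mean at most $Crm^2s\le m^3s$. So it exceeds $\rho^{-6}s$ w.p. at most $m^3\rho^6$.

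Hence, with conditional probability at least $1-\rho^3$, all three rows satisfy $\mathrm{SD}(g^j,b_k)\le\rho^2/3$. Algorithm 1 accepts this triple. By Lemma 4.3(1), its output is within SD $\rho^2/3+4/K\le\rho$ of $x_k^*$. ∎

### G. Proof of Lemma 4.7

Condition on a regular LS mask. The rows of $G$ are then independent.

We first need a counting fact. For any subspace of dimension at most three, fewer than 100 of the unit vectors $b_k/\|b_k\|$ have a projection on it of norm at least $1/4$. Indeed, the Gram matrix of $N$ such vectors has norm at most $1+N/100$, so $N/16\le3(1+N/100)$.

Call row $j$ *mixed* if $g^j\ne0$ and the second largest of its sampled terms $z_k:=e_{jk}b_k$ has norm at least $100\rho^2\|g^j\|$. We claim that, for every fixed $y\ne0$,
$$\Pr\big(\text{row }j\text{ is mixed and }\mathrm{SD}(g^j,y)\le\rho^2\big)\le Cp^2.\tag{16}$$

On this event, let $z_k$ and $z_l$ be the largest and second largest terms, and let $w$ be the sum of the others. Then $z_k+z_l$ is within $\|z_l\|/100$ of some vector $x\in\mathrm{span}(y,w)$. It follows that
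$$\langle x,z_k\rangle\ge0.98\|z_k\|^2,\qquad\|x\|\le2.01\|z_k\|.$$
Given $w$, the counting fact leaves fewer than 100 choices for $k$. Also, $z_l$ is within $\|z_l\|/100$ of $\mathrm{span}(y,w,b_k)$, which leaves fewer than 100 choices for $l$. The vector $w$ is determined by the sample with $k$ and $l$ deleted. So (8) proves (16).

For each triple of rows, condition on one row and apply (16) to the other two. The probability that some accepted triple consists of three mixed rows is at most $Cn^3p^4=Cm^4/n$.

Otherwise, every accepted triple contains a nonzero row that is not mixed. In a regular iteration that row has at most $2m$ terms, so it is within SD $200m\rho^2\le\rho/2$ of some $b_k$. The output is then within SD $\rho^2+\rho/2+4/K\le\rho$ of $x_k^*$. ∎

## VI. Lower Bounds for Private Runs of AltGDmin

Let Assumption 1.1 hold, and take $\rho=m^{-2}$. A run that is private in the sense of [1] must, in particular, stop before Algorithm 1 recovers a column.

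**Corollary 6.1 (Accuracy and sample size).** *Let $h=1/2$ and $\epsilon\le1/m$. Suppose that, w.p. at least $1/2$, AltGDmin has $\mathrm{SD}_F(U^{(T)},U^*)\le\epsilon$ and no column is recovered by iteration $T$. Then $\epsilon\ge\exp(-Cm\log m)$, and the expected number of samples satisfies*
$$(2T+1)nm\ \ge\ c\,n\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Proof.* The assumed event intersects the event of Theorem 2.1. Part 3 gives $T<T_1\le Cm\log m$. Part 1 gives $\epsilon\ge0.4^T/\sqrt m$, so $T\ge\frac12\log(1/\epsilon)$. Hence $\log(1/\epsilon)\le Cm\log m$. This implies $m\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$. ∎

Thus, in this range, the sample complexity of [1], which is linear in $\log(1/\epsilon)$, cannot hold together with privacy. Increasing the step size makes the bound on private iterations smaller still.

**Corollary 6.2 (Step size).** *If $h=1$, then w.p. at least $1-m^{-2}$, at least $n/m^{122}$ columns are recovered within $Cr\log m$ iterations.*

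*Proof.* For $h=1$ we have $L=r+2$. Apply part 3 of Theorem 2.1. ∎

## VII. Conclusions

We showed that AltGDmin, run long enough on well-conditioned random matrices, displays almost every user's coefficient vector in the rows of its summed gradient. Its two defining steps combine to cause this. The single gradient step lets row errors drift apart, and the exact LS step turns an outlying row into an isolated column. It remains open whether the algorithm is private before localization sets in, and whether a similar attack works without sample splitting.
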